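\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cum}{\operatorname{cum}}

\begin{document}

\begin{center}
\Large
{\bf Iterated local principal component analysis for clustering high-dimension, low-sample-size data with arbitrary class means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the clustering of $n$ samples from a mixture in dimension $d\ge n$ whose class means form an arbitrary configuration.
The number of classes may grow, and their expected sizes may differ, provided each is at least of order $\log n$.
We introduce an index $\gamma$ that measures how visible the least visible sub-mixture is to pairwise distances and to its own first principal component.
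First, for sub-Gaussian classes with a known bound on the noise scale, we give a polynomial-time procedure that recovers all labels when $\gamma\ge C\sqrt d\log^6n$.
It repeats principal component analysis on shrinking neighbourhoods.
Next, we show that $\gamma$ is nearly attained by a pair of classes or by an almost regular simplex of classes.
We deduce that, when $\gamma\le\sqrt d/\log^4n$, polynomials of logarithmic degree fail on a randomly placed, slightly stretched Gaussian copy of some sub-mixture.
Thus, up to logarithmic factors and with hardness understood in the low-degree sense, $\gamma\approx\sqrt d$ is the computational threshold for clustering all such copies of all sub-mixtures.
Finally, for $k$ classes of comparable size whose means have bounded doubling dimension, or are generated by a tree of bounded degree with orthogonal increments of equal length, we remove the factor $\sqrt k$ that efficient methods lose in the worst case.
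\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is a standard first step in clustering high-dimension, low-sample-size (HDLSS) data.
\citet{YA15} explained its success when the dimension $d$ grows and the sample size $n$ is fixed.
They proved that the principal component (PC) scores converge to points determined by the class labels.
For identity covariance matrices, their conditions require squared distances between class means of larger order than $\sqrt d$.
With three or more classes, they also require successive mean differences to be nearly orthogonal and of different orders of magnitude.
Their theorem suggests that the \emph{shape} of the configuration of means matters, and not only its smallest distance.
It leaves open which configurations PCA can cluster, and whether another efficient method could cluster more.

Let $(x_j,y_j)$, $j=1,\dots,n$, be independent and identically distributed, with
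\begin{equation}
x_j=\mu_{y_j}+e_j\in\mathbb R^d,\qquad P(y_j=i)=\varepsilon_i,\quad i=1,\dots,k\ \ (k\ge2).
\label{model}
\end{equation}
Only the $x_j$ are observed. The means $\mu_i$ are distinct. They, the proportions $\varepsilon_i$ and the number $k$ are unknown and may depend on $n$ and $d$.
Write $m_i=n\varepsilon_i$, $\Delta_{i,i'}=\|\mu_i-\mu_{i'}\|^2$, $\Delta_{\min}=\min_{i\ne i'}\Delta_{i,i'}$ and $\ell=\lceil\log_2n\rceil$.
For a matrix, $\|\cdot\|$ is the operator norm.
We use two conditions.

\begin{condition}
$E\{\exp(v^Te_j)\mid y_j=i\}\le\exp(\|v\|^2/2)$ for all $v\in\mathbb R^d$ and all $i$.
\end{condition}
\begin{condition}
$m_i\ge15\ell$ for all $i$.
\end{condition}

Condition 1 fixes the unit of measurement. It allows dependent coordinates and a different noise distribution in each class. Condition 2 ensures that every class appears in the sample with high probability.

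Sharp results for few classes, or under a strong separation, are given by \citet{Nd22}, \citet{AFW22} and \citet{LZZ21}.
\citet{CY26} obtained sharp conditions that depend on each pair of classes, for $k$ at most of order $\log n$.
For many Gaussian classes with identity covariance, common size $m=n/k$ and $d\ge n$, the separation needed is, up to logarithmic factors,
\begin{equation}
\Delta_{\min}\approx\sqrt{d/m}\ \ \mbox{(statistically)},\qquad
\Delta_{\min}\approx\min\big\{\sqrt d,\sqrt{kd/m}\big\}\ \ \mbox{(computationally)}.
\label{known}
\end{equation}
The second rate is attained by distance-based and spectral methods or by semidefinite programming \citep{GV19,EGV25}.
Its spectral part was conjectured to be a barrier by \citet{Le16}, and \citet{EGV24,EGV25} proved matching lower bounds for low-degree polynomials.
\citet{CV26a,CV26b} treat dimensions below $n$.
These lower bounds use particular random configurations, so (\ref{known}) describes the worst case.
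To our knowledge, no matching bounds were available for a general configuration of many means.

We give such bounds. For a nonempty $S\subset\{1,\dots,k\}$, let $m_S=\sum_{i\in S}m_i$, $\mu_S=\sum_{i\in S}m_i\mu_i/m_S$ and
$$
B_S=\sum_{i\in S}m_i(\mu_i-\mu_S)(\mu_i-\mu_S)^T,\qquad
\lambda(S)=\frac{\|B_S\|}{m_S},\qquad
\Delta(S)=\max_{i,i'\in S}\Delta_{i,i'}.
$$
Thus $\lambda(S)$ is the largest eigenvalue of the between-class covariance matrix of the sub-mixture formed by the classes in $S$. Define
\begin{equation}
\gamma(S)=\max\big\{\Delta(S),\ \sqrt{m_S}\,\lambda(S)\big\},\qquad \gamma=\min_{|S|\ge2}\gamma(S).
\label{index}
\end{equation}
Informally, $\gamma(S)\gg\sqrt d$ says that an observer who is handed the samples from $S$ sees \emph{some} structure, in the distances or in the first PC.
Nothing is asked of the other PCs.
Our main result is that, under Conditions 1 and 2 and for $d\ge n$, this property for all $S$ suffices to recover \emph{all} labels in polynomial time, at the cost of a factor $\ell^6$.
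Conversely, if the property fails by a factor $\ell^4$, then low-degree polynomials fail on a slightly stretched Gaussian copy of some sub-mixture.
The optimality is therefore relative to methods that must work whichever classes are present.
We do not claim that the full mixture is hard whenever $\gamma$ is small.

Repeating PCA on parts of the data is an old idea; see \citet{Bo98}, \citet{VW04}, \citet{AM05} and, for a binary-tree network model, \citet{Li22}.
Filtering a sample until its covariance is small is a basic step in list-decodable estimation \citep{DKK20}.
We also borrow the cross data matrix of \citet{YA10}, and the device of projecting fresh samples on estimated singular vectors \citep{Mc01,Vu18}.
The new ingredient is a schedule that halves the number of PCs at each round.
It needs no eigengap and no clean split of the classes, and it finishes in $O(\ell^2)$ rounds for every configuration covered by our theorem.

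Section 2 gives the procedure and its consistency property.
Section 3 gives a geometric representation of the hardest sub-mixture and the lower bound.
Section 4 treats examples. All proofs are in the Appendix.

\section{Iterated local PCA for the multiclass mixture model}

\subsection{Preliminary}

Call $c=(c_i)_{i\in S}$ a contrast if $\sum_ic_i=0$.
We have $B_S=VV^T$, where $V$ has columns $\sqrt{m_i}(\mu_i-\mu_S)$ and annihilates the vector $(\sqrt{m_i})_{i\in S}$. Hence
\begin{equation}
\|B_S\|=\max\Big\{\Big\|\sum_{i\in S}c_i\mu_i\Big\|^2:\ c\mbox{ a contrast},\ \sum_{i\in S}c_i^2/m_i\le1\Big\}.
\label{var1}
\end{equation}
Also, for $v\in\mathbb R^d$,
\begin{equation}
v^TB_Sv=\min_{z\in\mathbb R}\sum_{i\in S}m_i(v^T\mu_i-z)^2 .
\label{var2}
\end{equation}
In particular $B_{S'}\preceq B_S$ for $S'\subset S$.
We have $\|B_S\|\le m_S\Delta(S)$, and $\|B_S\|=m_im_{i'}\Delta_{i,i'}/m_S$ for $S=\{i,i'\}$.

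For a set $A$ of sample indices, $X_A$ denotes the $d\times|A|$ matrix of the $x_p$, $p\in A$, centred at their own average.

\subsection{The procedure and its consistency property}

Let $T=\ell(\ell+1)$, and let $r_1,\dots,r_T$ be the list $2^\ell,2^{\ell-1},\dots,2,1$ repeated $\ell$ times.
We call each repetition a sweep.
The following steps decide whether two samples $x_j$ and $x_{j'}$ belong to the same class. They are run for every pair, and ties are broken by a fixed rule.

\medskip\noindent
{\bf Step 1 (splitting).}
From the other $n-2$ indices, without looking at the data, form disjoint folds $F_{t,1},F_{t,2}$ $(1\le t\le T)$ and $F_{t,3}$ $(0\le t\le T)$, each of size $\nu=\lfloor n/(8T)\rfloor$.
Let $F_0$ consist of the remaining indices.

\medskip\noindent
{\bf Step 2 (screening).}
Let $Q_{p,q}$ be the orthogonal projection on the span of $x_p-x_q$, and put
$$
g_0(v)=\max_{p,q\in F_0}\frac{\|Q_{p,q}v\|}{5\sqrt{1+\ell}}.
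$$
Let the pivot $z_0$ be the sample $x_p$, $p\in F_{0,3}$, that minimizes $g_0(x_p-x_j)$.

\medskip\noindent
{\bf Step 3 (local PCA).}
For $t=1,\dots,T$, put $h_t(x)=\max_{0\le s<t}g_s(x-z_s)$ and select the neighbours
$$
A_{t,u}=\{p\in F_{t,u}:\ h_t(x_p)\le7T-2t\},\qquad u=1,2.
$$
Let the columns of $U_t$ be the leading $\min\{r_t,|A_{t,1}|\}$ left singular vectors of the cross data matrix $X_{A_{t,1}}^TX_{A_{t,2}}$.
Let $Q_t$ be the orthogonal projection on the column space of $X_{A_{t,1}}U_t$, with $Q_t=O$ if either set of neighbours is empty. Put
$$
g_t(v)=\frac{\|Q_tv\|}{5\sqrt{r_t+\ell}}.
$$
Let $z_t$ be the sample $x_p$, $p\in F_{t,3}$, that minimizes $g_t(x_p-x_j)$.

\medskip\noindent
{\bf Step 4 (decision).}
Link $j$ and $j'$ if $g_t(x_j-x_{j'})\le2T$ for all $t=0,\dots,T$.

\medskip
The procedure uses $O(n^2\ell^2)$ singular value decompositions and runs in time polynomial in $n$ and $d$.
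It does not use $k$, the proportions, or any knowledge of the means.
The statistic in Step 2 appears in \citet{Bu20}.

\begin{theorem}
\label{thm1}
There are absolute constants $C_0$ and $n_0$ with the following property.
Let $n\ge n_0$, $d\ge1$ and $L=C_0\ell^6$.
Assume Conditions 1 and 2, and assume that every $S$ with $|S|\ge2$ satisfies
\begin{equation}
\Delta(S)\ge L\sqrt d\qquad\mbox{or}\qquad\lambda(S)\ge L\big(1+\sqrt{d/m_S}\big).
\label{vis}
\end{equation}
Then, with probability at least $1-1/n$, the linked pairs are exactly the pairs with $y_j=y_{j'}$.
\end{theorem}

\begin{corollary}
\label{cor1}
Let $d\ge n\ge n_0$. Under Conditions 1 and 2, the conclusion of Theorem~\ref{thm1} holds if $\gamma\ge2C_0\ell^6\sqrt d$.
\end{corollary}

The idea is as follows.
A sample can be located in the space of $r$ PCs up to a squared error of order $r$.
The classes that survive a round therefore have a total variance of order $r$ in that space, so fewer than $r/2$ directions in it can carry a large variance.
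Outside that space their scatter is bounded by the $(r+1)$th eigenvalue.
Each round thus halves the number of large eigenvalues, and a sweep removes all of them.
By (\ref{vis}), the first PC of the surviving sub-mixture stands above the noise of its own, smaller, sample, so the next sweep makes progress again.

\begin{remark}
Always $\gamma\ge\Delta_{\min}\max\{1,\min_im_i/(2\sqrt n)\}$, because $\|B_S\|\ge\Delta_{\min}\min_im_i/2$.
So Corollary~\ref{cor1} contains the computational rate in (\ref{known}), up to logarithmic factors.
\end{remark}

\section{Obstructions to clustering}

\subsection{Geometric representation of the hardest sub-mixture}

Let $0<\theta\le1$. We call $S$ a \emph{$\theta$-simplex} in two cases. The first is $|S|=2$.
The second is that $|S|\ge3$, $\max_{i\in S}m_i\le2\min_{i\in S}m_i$ and, for some $R>0$,
\begin{equation}
R\|c\|^2\le\Big\|\sum_{i\in S}c_i\mu_i\Big\|^2\le(1+\theta)R\|c\|^2\quad\mbox{for all contrasts }c.
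\label{reg}
\end{equation}
With $\theta=0$, (\ref{reg}) would say that the means form a regular simplex with squared edge length $2R$. A pair always satisfies (\ref{reg}).
Below, $C_\theta$, $c_\theta$ and $n_\theta$ are positive constants that depend only on $\theta$.

\begin{theorem}
\label{thm2}
Under Condition 2, for every $\theta\in(0,1]$ there is a $\theta$-simplex $S$ with
$$
\gamma\le\gamma(S)\le C_\theta\sqrt\ell\,\gamma .
$$
If $m\le m_i\le2m$ for all $i$, then, up to factors depending only on $\theta$,
\begin{equation}
\gamma\asymp\min_{S:\ \theta\mbox{\scriptsize-simplex}}\Delta(S)\max\big\{1,\sqrt{m/|S|}\big\}.
\label{bal}
\end{equation}
\end{theorem}

Regular simplices are familiar as the limiting shape of HDLSS samples from one population \citep{HMN05}.
Here they arise among the means.
For classes of comparable size, the statistical rate in (\ref{known}) is governed by $\Delta_{\min}\sqrt m$.
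By (\ref{bal}), $\gamma$ can be of smaller order only if the means contain an almost regular simplex with many vertices and short edges.

\subsection{Lower bound for low-degree polynomials}

Let $|S|\ge2$. A \emph{$\theta$-copy of $S$} is the model with $n_S=\lceil m_S\rceil$ independent samples from $\sum_{i\in S}(m_i/m_S)N_d(\mu_i',I_d)$, where
\begin{equation}
\Big\|\sum_{i\in S}c_i\mu_i\Big\|^2\le\Big\|\sum_{i\in S}c_i\mu_i'\Big\|^2\le(1+\theta)\Big\|\sum_{i\in S}c_i\mu_i\Big\|^2\quad\mbox{for all contrasts }c.
\label{copy}
\end{equation}
In words, the classes outside $S$ are absent and those in $S$ keep their expected sizes, up to rounding.
Their means are moved rigidly and stretched slightly. No distance is reduced.

\begin{theorem}
\label{thm3}
Let $\theta\in(0,1]$ and $d\ge n\ge n_\theta$, and assume Condition 2.
There are a set $S$ with $|S|\ge2$ and a distribution of $(\mu_i')_{i\in S}$ with the following properties.
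\begin{itemize}
\item[(i)] (\ref{copy}) holds with probability at least $1-2\exp(-c_\theta d)$.
\item[(ii)] Draw the means from this distribution, and then draw $n_S$ samples from the Gaussian mixture above. Let $\chi=1\{y_1=y_2\}$. For every $D\ge1$ and every polynomial $f$ of degree at most $D$ in the entries of the samples,
$$
\cov(f,\chi)^2\le C_\theta\,\ell D^6\,\frac{\gamma^2}{d}\,\var(f)\var(\chi).
$$
\end{itemize}
\end{theorem}

The polynomial may depend on $S$ and on all the $\mu_i$ and $m_i$. Combining the theorems gives the following threshold.

\begin{corollary}
\label{cor2}
Fix $\theta\in(0,1]$, and consider a sequence of models with $d\ge n\to\infty$ that satisfy Condition 2.
\begin{itemize}
\item[(i)] If $\gamma\ge2C_0\ell^6\sqrt d$, iterated local PCA recovers the partition with probability tending to one, uniformly over all $\theta$-copies of all sub-mixtures.
\item[(ii)] If $\gamma=O(\sqrt d/\ell^4)$, there is a random Gaussian mixture, which is a $\theta$-copy of a sub-mixture with probability tending to one, for which the largest correlation between $\chi$ and a polynomial of degree $O(\ell)$ tends to zero.
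\end{itemize}
\end{corollary}

\begin{remark}
Theorem~\ref{thm3} is an unconditional statement about polynomials.
Such bounds are the usual evidence of computational hardness \citep{SW22}, but they do not exclude every polynomial-time algorithm.
See \citet{CV26b} for a discussion of their scope.
\end{remark}

\section{Examples}

We say that the means have \emph{doubling constant} at most $b$ if every set of means is a union of at most $b$ sets of at most half its diameter.
We say that they are \emph{generated by a $(b,\Delta)$-tree} if the following holds.
The classes sit at distinct vertices of a finite rooted tree with degrees at most $b$.
The edges carry mutually orthogonal vectors of squared length at least $\Delta$.
Up to a common translation, $\mu_i$ is the sum of these vectors along the path from the root to class $i$.
A path gives orthogonal successive differences, as in \citet{YA15}, but now their magnitudes need not be ordered or separated.

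\begin{corollary}
\label{cor3}
Let $d\ge n\ge n_0$ and $m\le m_i\le2m$ for all $i$, and assume Conditions 1 and 2. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] the means lie in an affine subspace of dimension $b$, and $\Delta_{\min}\ge\Delta$;
\item[(b)] the means have doubling constant at most $b$, and $\Delta_{\min}\ge\Delta$;
\item[(c)] the means are generated by a $(b,\Delta)$-tree.
\end{itemize}
Then the conclusion of Theorem~\ref{thm1} holds if $\Delta\ge C\ell^6\sqrt{bd/m}$, where $C$ is an absolute constant.
\end{corollary}

Thus $b$ replaces $k$ in (\ref{known}), and the procedure need not know $b$ or which case applies.
For bounded $b$, the requirement is, up to logarithmic factors, the separation that just two classes of size $m$ need without any limit on computation \citep{Nd22}.

For example, put $k=\sqrt n$ classes of size $m=\sqrt n$ at the leaves of a complete binary tree whose edges all have squared length $\Delta$.
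The computational rate in (\ref{known}) is $\sqrt d$, whereas Corollary~\ref{cor3} needs only $\Delta\ge C\ell^6n^{-1/4}\sqrt d$.
The difference of two sibling means is an eigenvector of $B_{\{1,\dots,k\}}$ with eigenvalue $m\Delta$.
At our separation this is far below $\sqrt{dn}$, the noise level of PCA on the whole sample.

\section{Concluding remarks}

For $d\ge n$ and under Conditions 1 and 2, the index $\gamma$ determines, up to logarithmic factors and in the sense of Corollary~\ref{cor2}, when a mixture and its sub-mixtures can be clustered efficiently.
PCA reaches this limit once it is applied locally and repeatedly.
The only obstructions are pairs of classes and almost regular simplices.

Several limitations remain.
(i) A full mixture may be easier than its hardest sub-mixture, since other classes can reveal the relevant directions. We have not determined its own threshold.
(ii) For $d<n$, Theorem~\ref{thm1} holds but we do not claim that it is optimal.
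(iii) Condition 1 measures the noise by its worst direction, which is wasteful for strongly spiked covariance matrices.
(iv) The constants and logarithmic factors were chosen for the proof, and the procedure has not been tested on data.

\appendix
\section{Appendix}

Throughout, $n$ is sufficiently large, and $C$ and $C_1$ denote absolute constants that do not depend on $C_0$.
We write $\sigma_l(\cdot)$ for the $l$th largest singular value, which is zero beyond the rank.

In Lemmas~\ref{lem2} and~\ref{lem3} the pair $(j,j')$ is fixed.
Put $\rho=\nu/n\ge1/(9T)$, $\delta=1/(16\ell)$ and $\beta_l(S)=\sigma_l(\rho B_S)$.
Note that $|F_0|\ge n/3$, $k\le n/(15\ell)$, and each $g_t$ is a seminorm.
Define $M_A$ and $E_A$ from the $\mu_{y_p}$ and the $e_p$ in the same way as $X_A$, so that $X_A=M_A+E_A$.
Define $h_{T+1}$ by the formula in Step 3, and let
$$
S_t=\{i:\ h_t(\mu_i)\le7T-2t+1\}\quad(t\le T+1),\qquad
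J_{t,u}=\{p\in F_{t,u}:\ y_p\in S_t\}\quad(t\le T).
$$
Then $S_1\supset S_2\supset\dots\supset S_{T+1}$.

\subsection{Lemmas and their proofs}

\begin{lemma}
\label{lem1}
Let $e_1,\dots,e_N$ be independent with $E\exp(v^Te_p)\le\exp(\|v\|^2/2)$ for all $v\in\mathbb R^d$.
\begin{itemize}
\item[(a)] If $Q$ is a fixed orthogonal projection of rank at most $r$, then $P(\|Qe_1\|^2>2r+3\tau)\le\exp(-\tau)$ for $\tau>0$.
\item[(b)] If $H$ is a fixed matrix with $d$ rows and rank at most $r$, then $\|H^T(e_1,\dots,e_N)\|\le C\|H\|\sqrt{r+N+\ell}$ with probability at least $1-n^{-8}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the bound $P(\|Qe_1\|^2>r+2\sqrt{r\tau}+2\tau)\le\exp(-\tau)$ of \citet{HKZ12}.
For (b), take $1/4$-nets of the unit spheres of the column space of $H$ and of $\mathbb R^N$, with at most $9^r$ and $9^N$ points.
The norm is at most $2\|H\|\max|\sum_pw_pv^Te_p|$, where $v$ and $w$ run over the nets.
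Each of these sums exceeds $\tau$ in absolute value with probability at most $2\exp(-\tau^2/2)$. A union bound gives (b).
\end{proof}

\begin{lemma}
\label{lem2}
Under Conditions 1 and 2, the following hold together with probability at least $1-n^{-3}$.
\begin{itemize}
\item[(E1)] $g_t(e_j)\le T$ and $g_t(e_{j'})\le T$ for $t=0,\dots,T$.
\item[(E2)] $g_s(e_p)\le1$ whenever $p\in F_{s,3}$, or $p\in F_{t,1}\cup F_{t,2}$ with $t>s$.
\item[(E3)] If $g_0(\mu_i-\mu_{i'})\le14T$, then $\Delta_{i,i'}\le\Delta_0:=C_1(\ell^5+\ell^{5/2}\sqrt d)$.
\item[(E4)] Each class with $m_i\ge\ell^7$ has between $(1-\delta)\rho m_i$ and $(1+\delta)\rho m_i$ members in each fold $F_{t,u}$.
\item[(E5)] For $t=1,\dots,T$, with $N_t=|J_{t,1}|+|J_{t,2}|+\ell$,
\begin{gather*}
\|E_{J_{t,1}}\|\le C\sqrt{d+N_t},\qquad
\|E_{J_{t,1}}^TM_{J_{t,2}}\|\le C\|M_{J_{t,2}}\|\sqrt{N_t},\\
\|X_{J_{t,1}}^TE_{J_{t,2}}\|\le C\|X_{J_{t,1}}\|\sqrt{N_t}.
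\end{gather*}
\end{itemize}
\end{lemma}
\begin{proof}
We show that each statement fails with probability $O(n^{-4})$. Note that $\exp(-8\ell)\le n^{-11}$.

(E1) The seminorms depend on $x_j$, but only through the indices of the pivots.
For each of the at most $n^{T+1}$ possible sequences of indices, consider the run of Steps 2 and 3 that uses those pivots regardless of $x_j$.
Its projections, at most $n^2+T$ in number, are independent of $(e_j,e_{j'})$.
Apply Lemma~\ref{lem1}(a) with $\tau=8T^2\ell$ to all projections of all these runs, and use $2r+24T^2\ell\le25T^2(r+\ell)$.
The total failure probability is at most $2n^{T+1}(n^2+T)n^{-11T^2}$. The actual run is one of these runs.

(E2) For the stated indices, $g_s$ is computed without $x_p$ and so is independent of $e_p$.
Apply Lemma~\ref{lem1}(a) with $\tau=8\ell$ to at most $n(n^2+T)$ pairs of a sample and a projection.

(E3) Every class appears in $F_0$, except with probability $k\exp(-5\ell)\le n^{-6}$.
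Condition on the labels. For $i\ne i'$, fix $p,q\in F_0$ with $y_p=i$ and $y_q=i'$, and let $v=\mu_i-\mu_{i'}$.
By Lemma~\ref{lem1}(a) with $r=1$ and $r=d$, except with probability $O(n^{-9})$, all pairs of classes satisfy
$|v^T(e_p-e_q)|\le C\|v\|\sqrt\ell$ and $\|e_p-e_q\|\le C\sqrt{d+\ell}$.
If $g_0(v)\le14T$, then
$$
\|v\|^2-C\|v\|\sqrt\ell\le v^T(x_p-x_q)\le70T\sqrt{1+\ell}\,\big(\|v\|+C\sqrt{d+\ell}\big).
$$
Hence $\|v\|^2\le C(T^2\ell+T\sqrt{d\ell})$, and $T\le2\ell^2$.

(E4) Each count is binomial with mean $\rho m_i$.
Chernoff's bound gives the failure probability $2\exp(-\delta^2\rho m_i/3)\le2\exp(-\ell^3/C)$ for each of at most $n^2$ counts.

(E5) The set $S_t$ is determined by $x_j$ and the folds of earlier rounds.
Condition on these and on the labels in $F_{t,1}\cup F_{t,2}$.
Then $J_{t,u}$ and $M_{J_{t,u}}$ are fixed, and the noise vectors in these two folds satisfy the assumptions of Lemma~\ref{lem1}.
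Centring multiplies a matrix on the right by a projection, so it does not increase the norms.
Apply Lemma~\ref{lem1}(b) with $H=I_d$, with $H=M_{J_{t,2}}$ and, after conditioning also on the samples in $F_{t,1}$, with $H=X_{J_{t,1}}$.
\end{proof}

\begin{lemma}
\label{lem3}
Suppose that (E2), (E4) and (E5) hold. Let $1\le t\le T$, $S=S_t$, $S'=S_{t+1}$, $r=r_t$ and $N=\rho m_S$.
If $|S'|\ge2$ and $m_i\ge\ell^7$ for all $i\in S$, then
$$
\beta_{\lfloor r/2\rfloor+1}(S')\le\beta_{r+1}(S)+2\delta\beta_1(S)+CT\sqrt{1+\ell/r}\,\sqrt{N\{d+N+\beta_1(S)\}}.
$$
\end{lemma}
\begin{proof}
Drop the subscript $t$, and let $J_u'=\{p\in F_{t,u}:y_p\in S'\}$.
By (E2), $|h_t(x_p)-h_t(\mu_{y_p})|\le1$ for $p\in F_{t,u}$, $u=1,2$.
For $i\in S'$ we have $h_t(\mu_i)\le h_{t+1}(\mu_i)\le7T-2t-1$. Therefore
$$
J_u'\subset A_u\subset J_u,\qquad u=1,2,
$$
and these sets are nonempty by (E4).
For $A\subset J$, let $P_{J,A}$ be the $|J|\times|A|$ matrix that centres a vector in $\mathbb R^A$ and pads it with zeros.
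Then $\|P_{J,A}\|\le1$ and
\begin{equation}
X_A=X_JP_{J,A},\qquad M_A=M_JP_{J,A},\qquad E_A=E_JP_{J,A}.
\label{restr}
\end{equation}

We first consider the signal. Let $K=M_{J_1}^TM_{J_2}$ and $K'=M_{J_1'}^TM_{J_2'}$.
Formula (\ref{var2}) also holds for $M_{J_u}M_{J_u}^T$, with the counts in the fold in place of the $m_i$.
So (E4) gives $(1-\delta)\rho B_S\preceq M_{J_u}M_{J_u}^T\preceq(1+\delta)\rho B_S$.
Thus $M_{J_u}=(\rho B_S)^{1/2}V_u$, where $V_u$ has the same column space as $B_S$ and its nonzero singular values lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$.
Then $K=V_1^T(\rho B_S)V_2$ and, with Moore--Penrose inverses, $\rho B_S=(V_1^T)^+KV_2^+$.
The argument is deterministic and applies equally to $S'$. Hence, for all $l$,
\begin{equation}
\sigma_l(K)\le(1+\delta)\beta_l(S),\qquad\sigma_l(K')\ge(1-\delta)\beta_l(S').
\label{sig}
\end{equation}

Next, we consider the noise. We have $|J_u|\le2N$, $N\ge\ell$ and $\|M_{J_u}\|^2\le2\beta_1(S)$.
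By (E5), with $\omega=C\sqrt{d+N+\beta_1(S)}$ and $\eta=C\omega\sqrt N$,
\begin{equation}
\|X_{J_1}\|\le\omega,\qquad\|E_{J_1}^TM_{J_2}\|\le\eta,\qquad\|X_{J_1}^TE_{J_2}\|\le\eta.
\label{noise}
\end{equation}
By (\ref{restr}), these bounds remain true for all subsets of $J_1$ and $J_2$, including those that depend on the data.
Let $Y=X_{A_1}^TX_{A_2}$. Since $X_{J_1}^TX_{J_2}=K+E_{J_1}^TM_{J_2}+X_{J_1}^TE_{J_2}$, we get $\sigma_{r+1}(Y)\le\sigma_{r+1}(K)+2\eta$.

Now put $Z=X_{A_1}^TM_{J_2'}=YP_{A_2,J_2'}-X_{A_1}^TE_{J_2'}$. By the choice of $U$,
\begin{equation}
\|(I-UU^T)Z\|\le\sigma_{r+1}(Y)+\eta\le\sigma_{r+1}(K)+3\eta.
\label{outside}
\end{equation}
On the other hand, $U^TZ=(X_{A_1}U)^TQ_tM_{J_2'}$.
Every $i\in S'$ has $g_t(\mu_i-z_t)\le7T$, and a sum of squares is smallest about the average. So
\begin{equation}
\|U^TZ\|_F^2\le\omega^2\sum_{p\in J_2'}\|Q_t(\mu_{y_p}-z_t)\|^2\le C\omega^2NT^2(r+\ell).
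\label{inside}
\end{equation}
Take $l=\lfloor r/2\rfloor+1\ge r/2$. We have $P_{A_1,J_1'}^TZ=K'+E_{J_1'}^TM_{J_2'}$ and $\sigma_l(UU^TZ)\le\|U^TZ\|_F/\sqrt l$.
By (\ref{noise}), (\ref{outside}) and (\ref{inside}),
$$
\sigma_l(K')\le\sigma_l(Z)+\eta\le\sigma_{r+1}(K)+4\eta+CT\omega\sqrt{N(1+\ell/r)}.
$$
Combine this with (\ref{sig}), using $\beta_l(S')\le\beta_1(S)$ and $\beta_{r+1}(S)\le\beta_1(S)$.
\end{proof}

For $|S|\ge2$, let $W(S)$ be the maximum of $\|\sum_{i\in S}c_i\mu_i\|^2$ over contrasts of unit length, and let $\phi(S)=W(S)/\sqrt{|S|}$.

\begin{lemma}
\label{lem4}
Every $S$ with $|S|\ge2$ has a subset $S_*$ with $|S_*|\ge2$ that satisfies (\ref{reg}) and $\phi(S_*)\le C_\theta\phi(S)$.
\end{lemma}
\begin{proof}
We use two results of \citet[Corollary 1.5 and Theorem 6.1]{MSS15}.
\begin{itemize}
\item[(M1)] If $\sum_iv_iv_i^T\preceq I$ and $\|v_i\|^2\le\alpha$ for all $i$, then for any integer $q\ge1$ the indices can be divided into $q$ parts, each with $\|\sum v_iv_i^T\|\le(q^{-1/2}+\alpha^{1/2})^2$.
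(It is stated for a sum equal to $I$; adding short vectors gives this form.)
\item[(M2)] For $\zeta>0$, the indices of a symmetric matrix $H$ with zero diagonal can be divided into a number of parts depending only on $\zeta$, so that each corresponding principal submatrix has norm at most $\zeta\|H\|$.
\end{itemize}
Passing to a subset, we may assume that $S$ minimizes $\phi$ among its subsets with at least two elements.
Let $s=|S|$ and $W=W(S)>0$.
Any pair in $S$ satisfies (\ref{reg}) and has $\phi\le\sqrt s\,\phi(S)$. So we may assume that $s$ exceeds any given constant depending on $\theta$.

Let $v_i$ be $\mu_i$ minus the unweighted average of the means in $S$. Then $\|\sum_{i\in S}v_iv_i^T\|=W$, and $\sum c_i\mu_i=\sum c_iv_i$ for every contrast.
Suppose that at least $s/2$ indices have $\|v_i\|^2\le W/64$. Apply (M1) with $q=64$ to the corresponding vectors $v_i/\sqrt W$.
The largest part $S'$ has $|S'|\ge s/128\ge2$ and $W(S')\le W/16$.
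Then $\phi(S')\le(\sqrt{128}/16)\phi(S)<\phi(S)$, a contradiction.

So at least $s/2$ indices have $W/64<\|v_i\|^2\le W$. Let $G$ be the Gram matrix of these vectors.
Both $G$ and its diagonal part lie between $O$ and $WI$, so its off-diagonal part has norm at most $W$.
Apply (M2) to this part with $\zeta=\theta/384$.
Refine the partition so that the diagonal entries of $G$ differ by at most $\zeta W$ within each cell.
The number of cells is bounded in terms of $\theta$, so the largest cell $S_*$ has $|S_*|\ge c_\theta s\ge2$.
Let $R$ be the smallest diagonal entry in this cell minus $\zeta W$. Then $R\ge W/128$.
The eigenvalues of the corresponding submatrix of $G$ lie between $R$ and $R+3\zeta W\le(1+\theta)R$, which gives (\ref{reg}).
Finally, $W(S_*)\le W$ gives $\phi(S_*)\le c_\theta^{-1/2}\phi(S)$.
\end{proof}

The next lemma adapts the conditioning argument of \citet{EGV25} to unequal proportions.

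\begin{lemma}
\label{lem5}
Let $y_1,\dots,y_N$ be independent labels with probabilities $\varepsilon_i'$, and let $\mathcal I$ be a nonempty set of classes.
Independently, let $\mu_i'\sim N_d(0,\tau I_d/d)$ for $i\in\mathcal I$, and let $\mu_i'=0$ otherwise.
Let $x_p$ be $\mu'_{y_p}$ plus independent $N_d(0,I_d)$ noise. Put
$$
w_{pp'}=1\{y_p=y_{p'}\in\mathcal I\},\quad
\varepsilon_*=\max_{i\in\mathcal I}\varepsilon_i',\quad
\varepsilon_+=\sum_{i\in\mathcal I}\varepsilon_i',\quad
\xi=\frac{8D^6\tau^2\max\{1,N\varepsilon_*^2\}}{d}.
$$
Let $\|w\|_D$ be the $L^2$ norm of the projection of $w-E(w)$ on the polynomials of degree at most $D$ in the data.
If $\xi\le1/2$, then $\|w_{11}\|_D^2\le2\xi\varepsilon_+^2$ and $\|w_{12}\|_D^2\le2\xi\varepsilon_+^2\varepsilon_*^2$.
\end{lemma}
\begin{proof}
Let $w=w_{1a}$ with $a\in\{1,2\}$, and let $\Theta$ be the matrix with columns $\mu'_{y_p}$.
For a multiset $\alpha$ of entries of $\Theta$, let $\kappa_\alpha$ be the joint cumulant of $w$ and these entries.
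Theorem 2.2 of \citet{SW22} states that, when a signal is observed with independent standard Gaussian noise, the squared norm of the projection of $w$ on polynomials of degree at most $D$ is at most $\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!$.
The empty multiset contributes $\{E(w)\}^2$, so $\|w\|_D^2\le\sum_{1\le|\alpha|\le D}\kappa_\alpha^2$.

Given the labels, $w$ is constant and $\Theta$ is centred Gaussian.
Entries from samples $p$ and $p'$ have conditional covariance $(\tau/d)w_{pp'}$ if they are in the same coordinate, and zero otherwise.
By the law of total cumulance, $\kappa_\alpha=0$ for odd $|\alpha|$, and for $|\alpha|=2q$,
$$
\kappa_\alpha=(\tau/d)^q\sum\cum(w_{1a},w_{p_1p_1'},\dots,w_{p_qp_q'}).
$$
The sum runs over the pairings of the $2q$ entries in which each pair shares a coordinate. There are at most $(2q-1)!!\le q^q$ of them.

Consider the multigraph with edges $1a,p_1p_1',\dots,p_qp_q'$, loops being allowed.
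It has $a+u$ vertices, where $u$ is the number of samples other than $1$ and $a$ that occur in $\alpha$.
If it is disconnected, the cumulant vanishes by independence. If it is connected, then $u\le q$.
For any set of edges, the expectation of the product of the corresponding variables is a product over connected components.
A component with $v$ vertices contributes $\sum_{i\in\mathcal I}(\varepsilon_i')^v\le\varepsilon_+\varepsilon_*^{v-1}$.
For any partition of the edges of the connected multigraph, the sum of $v-1$ over all components of all blocks is at least $a+u-1$.
In the formula for a cumulant of $q+1$ variables in terms of moments, the absolute values of the coefficients sum to at most $(q+1)^{q+1}$. Hence
$$
|\kappa_\alpha|\le q^q(q+1)^{q+1}(\tau/d)^q\,\varepsilon_+\varepsilon_*^{a+u-1}.
$$
For given $q$ and $u\le q$, at most $N^ud^q(q+2)^{2q}$ multisets have $\kappa_\alpha\ne0$: choose the $u$ samples, and then a coordinate and two samples for each pair.
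For $1\le q\le D/2$ we have $q(q+1)(q+2)\le D^3$ and $(q+1)^3\le8^q$. Summing over $u=0,\dots,q$ and over $q$ gives
$$
\|w\|_D^2\le\varepsilon_+^2\varepsilon_*^{2(a-1)}\sum_{q\ge1}\xi^q\le2\xi\varepsilon_+^2\varepsilon_*^{2(a-1)}.
$$
This proves both bounds.
\end{proof}

\subsection{Proofs of the theorems and corollaries}

\subsubsection{Proofs of Theorem 1 and Corollary 1}

By a union bound over pairs, it suffices to show that Step 4 is correct under (E1)--(E5).
If $y_j=y_{j'}$, then (E1) shows that the pair is linked.
Suppose that $a=y_j$ differs from $a'=y_{j'}$ and that the pair is linked. We derive a contradiction.
Take $C_0>2C_1$, so that $\Delta_0<L\sqrt d$.

We first claim that
\begin{equation}
i\ne i'\ \mbox{ and }\ g_0(\mu_i-\mu_{i'})\le14T\quad\mbox{imply}\quad m_i\ge\ell^7.
\label{large}
\end{equation}
By (E3), the pair $\{i,i'\}$ must satisfy the second inequality in (\ref{vis}).
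As $\lambda(\{i,i'\})=m_im_{i'}\Delta_{i,i'}/(m_i+m_{i'})^2$, this gives $\Delta_{i,i'}\ge L$ and $\sqrt{m_i}\,\Delta_{i,i'}\ge L\sqrt d$.
The first bound and (E3) give $\Delta_{i,i'}\le2C_1\ell^{5/2}\sqrt d$. The second then gives (\ref{large}).

Since the pair is linked, (E1) gives $g_0(\mu_a-\mu_{a'})\le4T$.
By (\ref{large}) and (E4), each $F_{t,3}$ contains a member of class $a$.
So $g_t(z_t-x_j)\le T+1$ by (E1) and (E2). It follows that, for all $t$,
$$
g_t(\mu_a-z_t)\le2T+1,\qquad g_t(\mu_{a'}-z_t)\le4T+1.
$$
The threshold that defines $S_{T+1}$ is $5T-1\ge4T+1$. Hence every $S_t$ contains $a$ and $a'$.
Any $i,i'\in S_1$ satisfy $g_0(\mu_i-\mu_{i'})\le14T$.
Thus all classes in $S_1$ have $m_i\ge\ell^7$, and $\Delta(S_t)\le\Delta_0<L\sqrt d$.
Consequently Lemma~\ref{lem3} applies in every round, and (\ref{vis}) gives
\begin{equation}
\lambda(S_t)\ge L\big(1+\sqrt{d/m_{S_t}}\big),\qquad t=1,\dots,T+1.
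\label{lam}
\end{equation}

Consider a sweep that starts with the set $S$ and ends with the set $S''$.
Put $N=\rho m_S$, $\lambda=\lambda(S)$ and $\beta=\beta_1(S)=N\lambda$.
All sets in the sweep are subsets of $S$, so their values of $N$ and $\beta_1$ are no larger.
Also $\beta_{2^\ell+1}(S)=0$, because $k\le2^\ell$.
Add the inequalities of Lemma~\ref{lem3} for $r=2^\ell,\dots,2,1$. They telescope, and $\sum_r\sqrt{1+\ell/r}\le C\ell$. We obtain
$$
\beta_1(S'')\le2\delta(\ell+1)\beta+CT\ell\sqrt{N(d+N+\beta)}.
$$
The first term is at most $\beta/4$. By (\ref{lam}) and $\rho\ge1/(9T)$,
$$
\frac{\sqrt{N(d+N+\beta)}}{\beta}=\frac{\sqrt{d/N+1+\lambda}}{\lambda}\le\frac{3\sqrt T}{L}+\sqrt{\frac2L}.
$$
So the second term is at most $C(\ell^4/L+\ell^3/\sqrt L)\beta$, which is at most $\beta/4$ if $C_0$ is large enough.
Hence each sweep reduces $\|B_{S_t}\|$ by at least one half. After $\ell$ sweeps,
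$$
\|B_{S_{T+1}}\|\le2^{-\ell}\|B_{S_1}\|\le2^{-\ell}n\Delta_0<L\sqrt d .
$$
But (\ref{lam}) gives $\|B_{S_{T+1}}\|\ge L\sqrt{d\,m_{S_{T+1}}}\ge L\sqrt d$. This contradiction proves Theorem 1.

If $d\ge n$, then $1+\sqrt{d/m_S}\le2\sqrt{d/m_S}$, so $\gamma\ge2L\sqrt d$ implies (\ref{vis}). This proves Corollary 1.

\subsubsection{Proof of Theorem 2}

If $m\le m_i\le2m$ on a set $S$, then (\ref{var1}) gives $mW(S)\le\|B_S\|\le2mW(S)$. Therefore
\begin{equation}
\sqrt{m/2}\,\phi(S)\le\sqrt{m_S}\,\lambda(S)\le2\sqrt m\,\phi(S).
\label{phi}
\end{equation}
Let $S^\circ$ attain the minimum in (\ref{index}).
Every $S\subset S^\circ$ with $|S|\ge2$ and $m_S\ge m_{S^\circ}/\ell$ has $\gamma(S)\le\sqrt\ell\,\gamma$, because $\Delta(S)$ and $\|B_S\|$ are monotone in $S$.
Group the classes of $S^\circ$ by the value of $\lfloor\log_2m_i\rfloor$.
There are at most $\ell$ groups, so one group $S$ has $m_S\ge m_{S^\circ}/\ell$.
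If it is a single class, add any other class of $S^\circ$. The resulting pair is the required $\theta$-simplex.
Otherwise apply Lemma~\ref{lem4} to $S$.
The set $S_*$ is a $\theta$-simplex, and $\gamma(S_*)\le C_\theta\gamma(S)$ by (\ref{phi}) and $\Delta(S_*)\le\Delta(S)$.

If $m\le m_i\le2m$ for all $i$, apply Lemma~\ref{lem4} directly to $S^\circ$, which removes the factor $\sqrt\ell$.
Under (\ref{reg}) we have $R\le W(S)\le2R$ and $2R\le\Delta(S)\le4R$. With (\ref{phi}), this gives (\ref{bal}).

\subsubsection{Proofs of Theorem 3 and Corollary 2}

Define $\theta'$ by $(1+\theta')^3=1+\theta$, and take the $\theta'$-simplex $S$ from Theorem 2. Let $s=|S|$.
We use the distribution in Lemma~\ref{lem5} with $N=n_S$ and $\varepsilon_i'=m_i/m_S$.
If $s\ge3$, take $\mathcal I=S$ and $\tau=(1+\theta')^2R$, with $R$ from (\ref{reg}).
If $s=2$, let $\mathcal I$ consist of the smaller class and take $\tau=(1+\theta')\Delta(S)$.

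The singular values of a $d\times q$ standard Gaussian matrix, $q\le d$, lie within $\sqrt q+t$ of $\sqrt d$ with probability at least $1-2\exp(-t^2/2)$ \citep{DS01}.
Here $|\mathcal I|\le k\le d/(15\ell)$.
So, for $n\ge n_\theta$, with probability at least $1-2\exp(-c_\theta d)$,
$$
\frac{\tau\|c\|^2}{1+\theta'}\le\Big\|\sum_{i\in\mathcal I}c_i\mu_i'\Big\|^2\le(1+\theta')\tau\|c\|^2\quad\mbox{for all }c\in\mathbb R^{\mathcal I}.
$$
In both cases this implies (\ref{copy}), which proves (i).

Let $m_-=\min_{i\in S}m_i$.
If $s\ge3$, then $\tau\le2R\le\Delta(S)$, $\varepsilon_*\le2m_-/m_S$ and $\|B_S\|\ge m_-R$.
If $s=2$, then $\tau\le2\Delta(S)$, $\varepsilon_*=m_-/m_S$ and $\|B_S\|\ge m_-\Delta(S)/2$.
Since $N\le2m_S$, both cases give $\tau\max\{1,\sqrt N\varepsilon_*\}\le6\gamma(S)$.
Thus $\xi\le C_\theta\ell D^6\gamma^2/d$.

We have $\cov(f,\chi)^2\le\var(f)\|\chi\|_D^2$, so it remains to show that $\|\chi\|_D^2\le18\xi\var(\chi)$.
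This is trivial if $\xi>1/2$, so let $\xi\le1/2$.
If $s\ge3$, then $\chi=w_{12}$ and $1/s\le E(\chi)\le\varepsilon_*\le2/s$.
Hence $\var(\chi)\ge1/(3s)$, while Lemma~\ref{lem5} gives $\|\chi\|_D^2\le8\xi/s^2$.
If $s=2$, then $\chi=1-w_{11}-w_{22}+2w_{12}$ and $\varepsilon_+=\varepsilon_*\le1/2$.
Lemma~\ref{lem5} gives $\|\chi\|_D\le3\varepsilon_*\sqrt{2\xi}$.
Also $P(\chi=0)=2\varepsilon_*(1-\varepsilon_*)\in[\varepsilon_*,1/2]$, so $\var(\chi)\ge\varepsilon_*/2$.
The bound follows in both cases, which proves (ii).

For Corollary 2(i), a $\theta$-copy has sample size between $30\ell$ and $n$, and its expected class sizes are at least the $m_i$.
It therefore satisfies Conditions 1 and 2. By (\ref{var1}) and (\ref{copy}), its index is at least $\gamma$.
So Corollary 1 applies to it, with failure probability at most $1/(30\ell)$.
Part (ii) follows from Theorem 3, since $\ell D^6\gamma^2/d=O(1/\ell)$.

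\subsubsection{Proof of Corollary 3}

By Corollary 1, it suffices to show that $\gamma\ge\Delta\sqrt{m/b}/C$.
The means of a $1$-simplex are affinely independent, and their pairwise distances differ by a factor of at most $\sqrt2$.
So a $1$-simplex has at most $b+1$ classes in case (a), and at most $b$ in case (b). These two cases follow from (\ref{bal}).

In case (c), let $|S|=s\ge2$.
The tree has a vertex whose removal leaves components that each contain at most $s/2$ classes of $S$.
There are at most $b$ components, and together they contain at least $s-1\ge s/2$ classes of $S$.
Hence some edge separates $s_1$ classes of $S$ from the others, where $s/(2b)\le s_1\le s/2$.
In the direction of the vector on this edge, the means take two values at distance at least $\sqrt\Delta$. Therefore
$$
W(S)\ge\Delta s_1(s-s_1)/s\ge\Delta s/(4b).
$$
Also $W(S)\ge\Delta_{\min}/2\ge\Delta/2$.
Multiplying the two bounds gives $\phi(S)\ge\Delta/\sqrt{8b}$, and (\ref{phi}) completes the proof.

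\end{document}
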